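# Dimension-Free Bandit Exploration based on Hard Tree Ensemble Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose $[0,1]$-valued reward function is a sum of $M$ unknown axis-aligned decision trees of depth $D$. The actions are all $q^d$ settings of $d$ features with $q$ values each, and $M$ and $D$ are known. We give an algorithm with regret $\tilde{\mathcal O}(\sqrt{MD(7Mq)^DT})$, which does not depend on $d$. It rests on a Kiefer–Wolfowitz theorem for subcubes whose relevant features are unknown.

We also prove lower bounds for $D\ge2$, $M\ge19$ and $d\ge MD$. The minimax regret is $\min\{T,(MT)^{2/3},\sqrt{M^DT}\}$ up to a factor $q^{\mathcal O(D)}T^{1/D}$. For fixed $D$ and $q$, large $M$ and $T\ge M^{3D+2}$, it lies between $M^{(D+1/D)/2-o(1)}\sqrt T$ and $\tilde{\mathcal O}(M^{(D+1)/2}\sqrt T)$, whereas known splits allow $\tilde{\mathcal O}(M\sqrt T)$. The results are statistical: the algorithms are not computationally efficient.

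## 1 Introduction

In many bandit problems, an action is a configuration of features, such as the layout of a web page or the settings of a system. The number of actions is then exponential in the number of features, and learning requires a model of the reward. For tabular inputs, the usual choice is an ensemble of decision trees.

Iwazaki and Suzumura [14] obtained a no-regret algorithm, ST-UCB, for ensembles of *soft* trees. Its regret is $\mathcal O(\sqrt T\ln^dT)$ when the reward has bounded norm in the reproducing kernel Hilbert space (RKHS) of the tree neural tangent kernel. They named hard splits and greedy fitting as the two main open directions. This paper asks what regret is achievable when the reward is an ordinary hard tree ensemble and the splits must be learned.

**Related works.** The guarantees of Féraud et al. [9] for random forests and of Deng et al. [6] for Bayesian additive regression trees grow linearly with the number of actions. The methods of [8, 18] have no regret bound, and Boyne et al. [4] discuss the obstacles to proving one for tree kernels.

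For fixed $D$ and $q$, an ensemble is an $\mathcal O(M)$-sparse linear model in dimension $\Theta(d^D)$. Sparse linear bandit algorithms therefore give $\tilde{\mathcal O}(\sqrt{Md^DT})$ [1] and $\tilde{\mathcal O}((MT)^{2/3})$ [12]. Hao et al. [12] also prove a $T^{2/3}$ lower bound on a specially designed action set. We use their idea that informative actions can be costly, but here the trees themselves must create the cost. For $D=1$ and $q=2$, a bound independent of $d$ is known [16, Sec. 23.2].

Hashing [23] and random embeddings [24] are standard tools for functions of $k$ relevant features. Avoiding hash collisions takes about $k^2$ buckets, which leads to dimension $k^{2D}$. We obtain $k^D$, the order for known features.

**Contributions.** All results concern axis-aligned trees on the full grid.

- In Sec. 3, we prove a design lemma whose constant is independent of $d$, and derive the $\sqrt T$ regret bound. The lemma also converts any method of fitting depth-$D$ ensembles, including a greedy one, into a contextual bandit algorithm whose regret is controlled by the method's prediction error.
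- In Sec. 4, we prove the lower bounds. They determine the minimax regret up to $T^{o(1)}$ when $q$ is fixed, $D\to\infty$ and $D=o(\ln T)$. A construction based on Ruzsa–Szemerédi hypergraphs shows that unknown splits cost a power of $M$ already at depth two.
- In Sec. 5, we show that no guarantee over an RKHS ball containing all $[0,1]$-valued depth-$D$ trees can be both sublinear in $T$ and independent of $d$.

## 2 Preliminaries

**Problem setting.** Let $\mathcal X=\{0,\dots,q-1\}^d$ with $q\ge2$, and put $r=q-1$. At step $t$, the learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. The noise is centered and $1$-sub-Gaussian given the past and $x_t$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big[\max f-f(x_t)\big].$$
For a class $\mathcal F$, let $R_T^*(\mathcal F)$ be the infimum over algorithms of the worst-case regret on $\mathcal F$. All lower bounds use standard Gaussian noise.

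**Hard tree ensemble.** Each internal node of a tree tests "$x_i\le v$" or "$x_i=v$", and each leaf holds a real number. Let $\mathcal F_{M,D}$ be the set of $[0,1]$-valued sums of at most $M$ trees of depth at most $D$. Let $\mathcal P_D$ be the linear span of the functions that depend on at most $D$ features. This is the set of depth-$D$ ensembles with any number of trees.

**Cells.** A *$k$-cell* $\rho\subset\mathcal X$ is obtained by fixing the values of at most $k$ features. We write $g(\rho)$ for the average of $g$ over $\rho$. To *play* a distribution $p$ on cells means to draw $\rho\sim p$ and then draw $x$ uniformly from $\rho$. We write $\|g\|_p^2=\mathbb E\,g(x)^2$ for this $x$. Finally, let
$$\Gamma=\binom{2k(q-1)+3D}{D},\qquad\text{so that}\quad\Gamma\le\Big(\frac{7kq}{D}\Big)^D\ \text{ if }k\ge D.$$

## 3 Exploration strategy based on hard tree ensemble model

### 3.1 Proposed algorithm: HT-PE

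Hard tree-based phased elimination (HT-PE) follows the scheme of [16, Ch. 22], but it eliminates cells instead of actions.

**Initialization.** Put $d'=k^2T$ and draw a uniformly random map $\sigma:[d]\to[d']$. The algorithm chooses $z\in\{0,\dots,q-1\}^{d'}$ and submits $(z_{\sigma(1)},\dots,z_{\sigma(d)})$. In Algorithm 1, cells and $\mathcal P_D$ refer to these $d'$ features.

**Design.** For a set $\mathcal A$ of $k$-cells, Lemma 3.1 below provides a distribution $p$ on $\mathcal A$ such that
$$g(\rho)^2\le\Gamma\|g\|_p^2\qquad\text{for all }\rho\in\mathcal A,\ g\in\mathcal P_D.\tag{1}$$
By the Riesz representation theorem, each $\rho\in\mathcal A$ then has a function $\kappa_\rho\in\mathcal P_D$ with $\|\kappa_\rho\|_p^2\le\Gamma$ and $g(\rho)=\mathbb E[\kappa_\rho(z)g(z)]$ for all $g\in\mathcal P_D$, where $z$ is played from $p$.

**Learning.** The variables $\kappa_\rho(z_t)y_t$ can have heavy tails, so we average them through Catoni's function $\psi(a)=\operatorname{sign}(a)\ln(1+|a|+a^2/2)$ [5].

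---
**Algorithm 1** HT-PE

**Input:** $k,D,T$.

1. Draw $\sigma$. Let $\mathcal A$ be the set of all $k$-cells and $L=4k\ln(kqT)$.
2. For $\ell=1,2,\dots$, until $T$ steps are used:
   - Set $\varepsilon_\ell=2^{-\ell}$, $n_\ell=\lceil4\Gamma L/\varepsilon_\ell^2\rceil$ and $\lambda_\ell=\varepsilon_\ell/(2\Gamma)$.
   - Play a distribution $p$ satisfying (1) for $n_\ell$ steps.
   - From these steps, compute $\hat\mu(\rho)=(n_\ell\lambda_\ell)^{-1}\sum_t\psi(\lambda_\ell\kappa_\rho(z_t)y_t)$ for $\rho\in\mathcal A$.
   - Remove every $\rho$ with $\hat\mu(\rho)<\max_{\mathcal A}\hat\mu-2\varepsilon_\ell$.
---

### 3.2 Theory of HT-PE

**Assumption 3.1.** *(i) $f\in\mathcal P_D$ takes values in $[0,1]$. (ii) Some $k$-cell consists entirely of maximizers of $f$. (iii) $k\ge1$ and $D\ge1$ are known.*

**Remark 3.1.** Every $f\in\mathcal F_{M,D}$ satisfies (ii) with $k=MD$: fix the features on the $M$ paths followed by an optimal action. Condition (ii) also holds for any number of trees built on $k$ relevant features. It holds for $M$ axis-aligned *soft* trees with $k=M2^D$, at every split hardness.

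**Optimal design over cells.** The following lemma is the main tool.

**Lemma 3.1** (Dimension-free design). *Fix a nonempty set $\mathcal A$ of $k$-cells, a function $w:\mathcal A\to\mathbb R$ and $\gamma>0$. There is a distribution $p$ on $\mathcal A$ such that, for all $\rho\in\mathcal A$ and $g\in\mathcal P_D$,*
$$w(\rho)+g(\rho)-\mathbb E_{\rho'\sim p}w(\rho')\le\gamma\|g\|_p^2+\frac{\Gamma}{4\gamma}.\tag{2}$$
*In particular, there is a distribution satisfying (1).*

The Kiefer–Wolfowitz theorem [15] gives (1) with $\dim\mathcal P_D$ in place of $\Gamma$, and this dimension grows like $d^D$. Suppose instead that $\mathcal A$ consists of all settings of $k\ge D$ *known* features. The same theorem shows that the best constant is then at least $\binom kDr^D\ge(kq/2D)^D$. Thus not knowing the features costs at most a factor $14^D$.

The proof, in Appendix A, intersects every cell with one random subspace of dimension $\mathcal O(kq+D)$. It is a quantitative form of Lovász's generic subspace argument [17].

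**Regret upper bounds.** The next three theorems are proved in Appendix B.

**Theorem 3.1.** *Under Assumption 3.1, for every $d$ and $T$, HT-PE satisfies*
$$R_T\le102\sqrt{\Gamma kT\ln(kqT)}+2.$$

**Theorem 3.2.** *For all $M,D,d,T\ge1$, with $L_T=\ln(MDqT)$,*
$$R_T^*(\mathcal F_{M,D})\le2+\min\Big\{102\sqrt{MD(7Mq)^D\,T L_T},\ \ 12\big((4q)^DL_T\big)^{1/3}(MT)^{2/3}\Big\}.$$

The second term is essentially the rate of [12], with $d$ removed by hashing.

**Contexts and arbitrary fitting methods.** Suppose now that a context $c_t$, possibly adversarial, is revealed before step $t$, and that the mean reward is $f(c_t,x)$. Regret is measured against the best action for each context. A fitting method uses the past and $c_t$ to output a depth-$D$ ensemble $\hat f_t\in\mathcal P_D$. The learner plays the distribution in (2), with $w=\hat f_t$ and $\mathcal A$ the set of all $k$-cells. This is the reduction of [10, 11], and Lemma 3.1 supplies the bound that it needs.

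**Theorem 3.3.** *Suppose that $f(c,\cdot)$ satisfies Assumption 3.1 for every $c$, and that $\mathbb E\sum_t(\hat f_t(x_t)-f(c_t,x_t))^2\le H$. With $\gamma=\sqrt{\Gamma T/(4H)}$,*
$$R_T\le2\sqrt{\Gamma TH}.$$
*If $f\in\mathcal F_{M,D}$ as a function of $d$ context and action features in total, each with $q$ values, then one can take $k=MD$, and exponential weighting achieves $H=10M2^D\ln(4dqT)$.*

## 4 Lower bounds for hard tree ensembles

If the splits are known, the problem is a linear bandit of dimension at most $M2^D$ with at most $2^{MD}$ distinct actions. Its regret is $\mathcal O(\sqrt{M2^DT(MD+\ln T)})$ [16, Thm. 22.1]. We show that unknown splits are much more costly. The proofs are in Appendices C and D.

**Three regimes.** In the first construction, most trees penalize actions that probe many candidate leaves at once, and the remaining trees hide the rewarding leaves.

**Theorem 4.1.** *Let $D\ge2$, $M\ge19$ and $d\ge MD$. For every $T$ and every integer $1\le s\le M/19$,*
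$$R_T^*(\mathcal F_{M,D})\ge\frac1{64D}\min\Big\{T,\ (sT)^{2/3},\ s\sqrt{\big(Mq/(28s)\big)^DT}\Big\}.$$

**Corollary 4.1.** *Let $\Psi=\min\{T,(MT)^{2/3},\sqrt{M^DT}\}$. There is an absolute constant $C$ such that, for $D\ge2$, $M\ge19$, $d\ge MD$ and all $T$,*
$$C^{-D}T^{-1/D}\,\Psi\ \le\ R_T^*(\mathcal F_{M,D})\ \le\ (Cq)^DT^{1/D}\,\Psi.$$

**Remark 4.1.** Take $q=2$, $M=2^D$, $d=MD$, $s=1$ and $T=\lfloor(M/14)^{3D}\rfloor$. The regret is then at least $T^{2/3}/(64D)$, while $M=T^{o(1)}$ as $D\to\infty$. Hence no algorithm has regret $\operatorname{poly}(M,2^D,d)\,T^a$ with $a<2/3$.

**Long horizons.** For large $T$, Theorem 4.1 gives order $M^{D/2}\sqrt T$, the cost of finding one leaf among $M^D$ candidates. The true exponent of $M$ is larger.

**Theorem 4.2.** *Fix $D\ge2$. There are $M_0$ and $C_D$, depending only on $D$, such that for $M\ge M_0$, $d\ge M$ and $T\ge M^{3D+2}$,*
$$R_T^*(\mathcal F_{M,D})\ge e^{-C_D\sqrt{\ln M}}\,M^{(D+1/D)/2}\sqrt T.$$

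At depth two this is $M^{5/4-o(1)}\sqrt T$, against $\tilde{\mathcal O}(M\sqrt T)$ for known splits. The construction packs many groups of hidden leaves onto the same features, so that a good action explores only one group. Parity constraints make the best group indistinguishable from the others until it has been explored at length.

## 5 Comparison of ST-UCB and HT-PE

**Comparison of regret.** The bound for ST-UCB contains the factor $\ln^dT$, whereas Theorem 3.1 contains neither $d$ nor a hardness parameter. On the other hand, ST-UCB allows oblique splits and arbitrary action sets.

For hard trees, neither restriction in our setting can simply be dropped. One oblique split with a bias isolates any vertex of $\{0,1\}^d$, which gives a bandit with $2^d$ unrelated arms. If the actions are the binary vectors with exactly $D$ ones, one axis-aligned tree isolates any of the $\binom dD$ actions.

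**Comparison of hypothesis space.** A kernel guarantee holds uniformly over an RKHS ball, which is convex. The following adaptation of the rank-one construction of [13] shows that convexity forces polynomial dependence on $d$. The proof is in Appendix E.

**Proposition 5.1.** *Let $d\ge D$, and let $\mathcal H$ be a convex class containing $\mathcal F_{1,D}$. Then*
$$R_T^*(\mathcal H)\ge\tfrac14\min\Big\{T,\sqrt{(r\lfloor d/D\rfloor)^DT}\Big\}.$$

## 6 Conclusion and future direction

Axis-aligned hard tree ensembles on a grid admit $\sqrt T$ regret independently of the number of features. The leading coefficient is necessarily of order $M^{D/2+\mathcal O(1)}$ for fixed $D$ and $q$.

Three questions remain open. First, Theorems 3.2 and 4.2 place the exponent of $M$ between $(D+1/D)/2$ and $(D+1)/2$, and we do not close this gap. Second, HT-PE stores exponentially many cells in $k$. Maximizing a known depth-two ensemble already contains MAX-CUT, so efficiency should be sought relative to an optimization oracle. Third, Theorem 3.3 reduces exploration with greedy trees to their prediction error, but we do not bound that error for any greedy method.

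## A Proof of Lemma 3.1

Choose an orthonormal basis $1,u^1,\dots,u^r$ of the functions on $\{0,\dots,q-1\}$ under the uniform law, and put $u=(u^1,\dots,u^r)$. Then $u$ has mean zero and identity covariance, and
$$\langle u(v),u(v')\rangle=q\,\mathbb 1\{v=v'\}-1.\tag{3}$$
The products $\prod_{i\in W}u^{j_i}(x_i)$ with $|W|\le D$ form a basis of $\mathcal P_D$. Replacing each $u(x_i)$ by a free vector $\xi_i\in\mathbb R^r$ extends $g\in\mathcal P_D$ to a polynomial $G$ on $\mathbb R^{dr}$ of degree at most $D$.

**Lemma A.1.** *Let $m=2kr+2D$, and let $A\in\mathbb R^{dr\times m}$ have independent standard Gaussian entries. For each $k$-cell $\rho$ there is a point $z_\rho\in\mathbb R^m$, depending only on $A$ and $\rho$, such that for all $g\in\mathcal P_D$,*
$$\mathbb E_A\,G(Az_\rho)=g(\rho),\qquad\mathbb E_A\,G(Az_\rho)^2\le(g^2)(\rho).$$

*Proof.* Let $S$ be the set of features fixed by $\rho$, with values $(\rho_i)_{i\in S}$. After substituting $\xi_i=u(\rho_i)$ for $i\in S$, the polynomial $G$ becomes
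$$\sum_{W\subset S^c,\ |W|\le D}\ \sum_{j\in[r]^W}a_{W,j}\prod_{i\in W}\xi_i^{j_i},$$
where $\xi_i^j$ denotes the $j$-th coordinate. If the remaining $\xi_i$ are independent with mean zero and covariance $\tau I$, these monomials are orthogonal. Hence
$$\mathbb EG=a_\emptyset,\qquad\mathbb EG^2=\sum_{W,j}\tau^{|W|}a_{W,j}^2.\tag{4}$$
A uniform point of $\rho$ corresponds to $\tau=1$. So $g(\rho)=a_\emptyset$ and $(g^2)(\rho)=\sum a_{W,j}^2$.

If $S$ is empty, take $z_\rho=0$. Otherwise, let $n=|S|r\le kr$, let $A_S$ consist of the $n$ rows belonging to $S$, and let $b=(u(\rho_i))_{i\in S}$. By (3), $|b|^2=n$. Define
$$z_\rho=A_S^\top(A_SA_S^\top)^{-1}b,\qquad\tau=|z_\rho|^2=b^\top(A_SA_S^\top)^{-1}b.$$
Then $A_Sz_\rho=b$. Given $A_S$, the other blocks of $Az_\rho$ are independent $\mathcal N(0,\tau I)$ vectors, so (4) applies conditionally.

To find the law of $\tau$, rotate $b$ to $\sqrt n\,e_1$. Then $n/\tau$ is the squared distance from the first row of $A_S$ to the span of the other rows, so it is $\chi^2_{m-n+1}$. For $0\le l\le D$,
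$$\mathbb E\,\tau^l=\prod_{i=1}^l\frac{n}{m-n+1-2i}\le1.$$
Averaging (4) over $A_S$ proves both claims. $\square$

**Lemma A.2.** *Let $(\rho,g)$ be a finitely supported random pair consisting of a $k$-cell and an element of $\mathcal P_D$. If $p$ is the law of $\rho$, then $\mathbb E\,g(\rho)\le\sqrt{\Gamma\,\mathbb E\|g\|_p^2}$.*

*Proof.* Fix $A$. The map $z\mapsto G(Az)$ is a polynomial of degree at most $D$ in $m$ variables. Thus $G(Az_\rho)=\langle\alpha_g,\phi_\rho\rangle$, where $\phi_\rho$ lists the $\binom{m+D}D=\Gamma$ monomials at $z_\rho$.

Let $\Sigma=\mathbb E\,\phi_\rho\phi_\rho^\top$, and let $\rho'\sim p$ be independent of $(\rho,g)$. As in [20], the Cauchy–Schwarz inequality gives
$$\big(\mathbb E\langle\alpha_g,\phi_\rho\rangle\big)^2\le\mathbb E[\phi_\rho^\top\Sigma^+\phi_\rho]\ \mathbb E[\alpha_g^\top\Sigma\alpha_g]\le\Gamma\,\mathbb E\,G(Az_{\rho'})^2.$$
Take square roots, average over $A$, and apply Jensen's inequality and Lemma A.1. $\square$

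*Proof of Lemma 3.1.* For a distribution $p$ on $\mathcal A$ and a finitely supported distribution $\nu$ on $\mathcal A\times\mathcal P_D$, put
$$\Phi(p,\nu)=\mathbb E_\nu\big[w(\rho)+g(\rho)-\gamma\|g\|_p^2\big]-\mathbb E_pw.$$
This is affine in each argument, and $p$ ranges over a compact simplex. The minimax theorem [22] gives $\min_p\sup_\nu\Phi=\sup_\nu\min_p\Phi$.

Given $\nu$, let $p$ be its first marginal. The terms in $w$ cancel, and Lemma A.2 gives
$$\Phi(p,\nu)\le\sup_{a\ge0}\big(\sqrt{\Gamma a}-\gamma a\big)=\frac\Gamma{4\gamma}.$$
This proves (2). For (1), take $w=0$ and $\gamma=1$, apply (2) to $ag$, and optimize over $a\in\mathbb R$. $\square$

## B Regret upper bounds

### B.1 Proof of Theorem 3.1

With probability at least $1-1/T$, the map $\sigma$ is injective on the features fixed by an optimal $k$-cell. Condition on such a $\sigma$. As a function of $z$, the reward lies in $\mathcal P_D$ and equals the original maximum on a $k$-cell. We still call it $f$. The number of $k$-cells is at most $(1+qd')^k\le(kqT)^{2k}$.

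Fix a phase $\ell$ and an active cell $\rho$. Given the past, $Z_t=\kappa_\rho(z_t)y_t$ has mean $f(\rho)$ and second moment at most $2\Gamma$. Since $e^{\pm\psi(a)}\le1\pm a+a^2/2$,
$$\mathbb E\big[e^{\pm\psi(\lambda_\ell Z_t)}\mid\text{past}\big]\le\exp\big(\pm\lambda_\ell f(\rho)+\lambda_\ell^2\Gamma\big).$$
By Markov's inequality, with probability at least $1-2e^{-L}$,
$$|\hat\mu(\rho)-f(\rho)|\le\lambda_\ell\Gamma+\frac{L}{n_\ell\lambda_\ell}\le\varepsilon_\ell.$$
There are at most $T$ phases. So this holds for all completed phases and active cells, except with probability $2T(kqT)^{-2k}\le1/T$.

On that event, the optimal cell is never removed, and every cell active in phase $\ell$ has $\max f-f(\rho)\le8\varepsilon_\ell$. Also $n_\ell\le5\Gamma L/\varepsilon_\ell^2$. For any $\delta>0$, the played cells $\rho_t$ therefore satisfy
$$\sum_t[\max f-f(\rho_t)]\le8\delta T+\sum_{\ell:\,\varepsilon_\ell>\delta}\frac{40\Gamma L}{\varepsilon_\ell}\le8\delta T+\frac{80\Gamma L}\delta.$$
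The best $\delta$ gives at most $51\sqrt{\Gamma LT}$. The regret is the expectation of the left side, and the two failure events add at most $2$. $\square$

### B.2 Exponential weighting

The following argument is standard; see, e.g., [25].

**Lemma B.1.** *Let $f\in\mathcal F_{M,D}$. There are distributions $w_t$ on a finite subset of $\mathcal F_{M,D}$, computed from the first $t-1$ observations, such that for any adaptive choice of inputs,*
$$\mathbb E\sum_{t=1}^T\mathbb E_{f'\sim w_t}\big(f'(x_t)-f(x_t)\big)^2\le10M2^D\ln(4dqT).$$

*Proof.* There are at most $(2dq)^{M2^D}$ choices of splits. Each defines a linear space of dimension at most $M2^D$. By a volume argument, its $[0,1]$-valued elements have a $1/T$-net in the supremum norm of size at most $(1+T)^{M2^D}$. The union $F$ of these nets has $\ln|F|\le M2^D\ln(4dqT)$.

Let $w_t(f')\propto\exp(-\frac14\sum_{i<t}(f'(x_i)-y_i)^2)$ on $F$. Writing $g=f'-f$, put
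$$W_t=\sum_{f'\in F}\exp\sum_{i\le t}\Big(-\frac{g(x_i)^2}4+\frac{g(x_i)\epsilon_i}2\Big).$$
Given the past and $x_t$, sub-Gaussianity and $|g|\le1$ give
$$\mathbb E[W_t/W_{t-1}]\le\mathbb E_{w_t}e^{-g(x_t)^2/8}\le1-\tfrac19\mathbb E_{w_t}g(x_t)^2.$$
By Jensen's inequality, the sum in the lemma is at most $9(\ln|F|-\mathbb E\ln W_T)$. The net point nearest to $f$ shows that $\mathbb E\ln W_T\ge-1/4$. $\square$

### B.3 Proof of Theorem 3.2

The first bound is Theorem 3.1 with $k=MD$.

For the second, hash to $d'=k^2T$ features as before, at a cost of at most $1$. The reward remains in $\mathcal F_{M,D}$, and the bound of Lemma B.1 is at most $H=30M2^DL_T$.

A leaf indicator has at most $q^D$ nonzero Fourier coefficients on $\mathbb Z_q^{d'}$. So a difference $g$ of two members of $\mathcal F_{M,D}$ has at most $\Lambda=2M(2q)^D$. By Cauchy–Schwarz and Parseval, $\|g\|_\infty^2\le\Lambda\,\mathbb E_{\rm unif}\,g^2$.

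At each step, play uniformly with probability $\eta$. Otherwise, draw $f'\sim w_t$ and play its maximizer, which loses at most $2\|f'-f\|_\infty$. Lemma B.1 gives
$$\eta\,\mathbb E\sum_t\mathbb E_{w_t}\mathbb E_{\rm unif}(f'-f)^2\le H,$$
so the regret is at most $\eta T+2\sqrt{\Lambda TH/\eta}$. Taking $\eta=(\Lambda H/T)^{1/3}$ gives $3(\Lambda H)^{1/3}T^{2/3}$. If this $\eta$ exceeds $1$, the same bound is trivial. $\square$

### B.4 Proof of Theorem 3.3

At step $t$, let $\rho^*$ be an optimal cell, let $p$ be the played distribution, and put $g=f(c_t,\cdot)-\hat f_t$. By (2), the conditional regret is
$$\hat f_t(\rho^*)+g(\rho^*)-\mathbb E_p\hat f_t(\rho)-\mathbb E_pg(\rho)\le\gamma\|g\|_p^2+\frac\Gamma{4\gamma}+\|g\|_p.$$
Summing gives $R_T\le\gamma H+\Gamma T/(4\gamma)+\sqrt{TH}\le2\sqrt{\Gamma TH}$.

For the last claim, apply Lemma B.1 to the inputs $(c_t,x_t)$, take $\hat f_t=\mathbb E_{w_t}f'(c_t,\cdot)$, and use Jensen's inequality. $\square$

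## C The three regimes

We use the following consequence of Pinsker's inequality and the chain rule [16, Chs. 14–15]. Let $P_0$ and $P_1$ be the laws of a transcript under mean rewards $f_0$ and $f_0+g$, with $\mathcal N(0,v)$ noise. Then
$$\operatorname{TV}(P_0,P_1)\le\frac12\Big(\frac1v\,\mathbb E_0\sum_tg(x_t)^2\Big)^{1/2}.\tag{5}$$
The *bit* of a feature is the indicator that it is nonzero. One tree of depth $D$ computes any function of $D$ bits.

### C.1 Proof of Theorem 4.1

Let $n=\lfloor(\lfloor M/s\rfloor-1)/9\rfloor\ge2$ and $K=(nr)^D\ge4$. Since $M/s\le9n+10\le14n$, we have $K\ge(Mq/(28s))^D$. The reward consists of $s$ copies of the following construction on disjoint features.

**One copy.** There are $D$ groups. Group $l$ has features $x_{l,1},\dots,x_{l,n}$ with bits $z_1,\dots,z_n$, and auxiliary features with bits $a_0,\dots,a_n$. Define
$$V_l=\sum_{i=1}^n\big[z_ia_{i-1}+z_i(1-a_i)+a_{i-1}(1-a_i)\big],\qquad V=\sum_lV_l\in[0,3nD].$$
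Checking the four values of $(a_{i-1},a_i)$ shows that the $i$-th bracket is at least $z_i-(a_i-a_{i-1})$. Hence $Z_l:=\sum_iz_i\le1+V_l$.

For each of the $K$ choices $c=(i_l,v_l)_{l\le D}$ with $i_l\in[n]$ and $v_l\in[r]$, define the leaf $\varphi_c=\prod_l\mathbb 1\{x_{l,i_l}=v_l\}$. Some action has $\varphi_c=1$ and $V=0$: in group $l$, make $x_{l,i_l}=v_l$ the only nonzero main feature and take $a_i=\mathbb 1\{i\ge i_l\}$.

Since $Z_l/n\in[0,1]$, telescoping the product gives
$$\frac1K\sum_c\varphi_c=r^{-D}\prod_l\frac{Z_l}n\le\frac1K+\frac Vn.\tag{6}$$

**The prior.** Let $\Delta=\frac18\min\{1/(Ds),\sqrt{K/T},(DsT)^{-1/3}\}$. Each copy contributes $-V/(6nDs)$. Independently with probability $1/2$, it also contributes $\Delta\varphi_c$ for a uniform $c$. Let $f$ be $1/2$ plus all contributions, so that $0\le f\le1$.

Each $V$ is a sum of $3nD$ functions of two bits, and one tree can hold $\lfloor D/2\rfloor\ge D/3$ of them. So $f$ uses at most $s(9n+1)\le M$ trees and $sD(2n+1)\le MD$ features.

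**The regret.** The regret is the sum of the regrets in the copies. Fix one copy and condition on the others. Let $R_0$ be its regret when it has no leaf, and $R_c$ its regret with leaf $c$. We show that $R_0$ or the average of the $R_c$ is at least $\Delta T/4$.

Suppose that $R_0<\Delta T/4$, and let $N_c=\sum_t\varphi_c(x_t)$. By (6),
$$\frac1K\sum_c\mathbb E_0N_c\le\frac TK+6DsR_0\le N:=\frac TK+\frac32Ds\Delta T.$$
The choice of $\Delta$ gives $N\le T/2$ and $\Delta^2N\le1/4$. By (5) and Jensen's inequality, the average of $\operatorname{TV}(P_0,P_c)$ is at most $1/4$. The average of $\mathbb E_cN_c$ is therefore at most $3T/4$. Since $R_c\ge\Delta(T-\mathbb E_cN_c)$, the claim follows.

The Bayes regret is thus at least $s\Delta T/8$, which implies the theorem. $\square$

### C.2 Proof of Corollary 4.1

For the lower bound, first suppose that $M\ge19T^{1/D}$. Take $s=\lfloor MT^{-1/D}/19\rfloor\ge MT^{-1/D}/38$. Then $(Mq/(28s))^D\ge T$, so the minimum in Theorem 4.1 is at least $T^{-1/D}\Psi/38$. Otherwise take $s=1$. Then $T^{2/3}\ge(MT)^{2/3}/(19T^{1/D})$, and the third term is at least $14^{-D/2}\sqrt{M^DT}$.

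For the upper bound, we may assume that $\Psi<T$. Then $M\le T$, so $L_T\le(\ln(Dq)+2D)T^{1/D}$. If $\Psi=(MT)^{2/3}$, use the second bound of Theorem 3.2. If $\Psi=\sqrt{M^DT}$, then $M\le T^{1/D}$, and the first bound suffices. $\square$

## D Proof of Theorem 4.2

Implied constants in this appendix depend only on $D$.

### D.1 Induced matchings

A matching in a hypergraph is *induced* if no other edge has all its vertices covered by the matching. The next lemma is a hypergraph version of the dense Ruzsa–Szemerédi graphs of [2, 21], obtained by Behrend's sphere argument [3].

**Lemma D.1.** *For large $h$, put $n=2^{h^2}$ and $b=h^2+3$. There is a $D$-partite $D$-uniform hypergraph with $n$ vertices per part whose edges are partitioned into $J$ induced matchings of equal size $m$. Here $b$ divides $m$, $m\ge n2^{-\mathcal O(h)}$ and $Jm\ge n^D2^{-\mathcal O(h)}$.*

*Proof.* Identify each part with $\{1,\dots,2^h\}^h$. For a tuple $e=(u_1,\dots,u_D)$, put $\delta_l=u_l-u_1$ for $l\ge2$. Put $\delta_1=-\sum_{l\ge2}\delta_l$ and $\delta(e)=(\delta_2,\dots,\delta_D)$. For every tuple $e'=(u_1',\dots,u_D')$,
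$$\sum_{l=1}^D\langle u_l',\delta_l\rangle=\langle\delta(e'),\delta(e)\rangle.\tag{7}$$
Color $e$ by $(\langle u_l,\delta_l\rangle)_{l\le D}$. There are $2^{\mathcal O(h)}$ colors. Keep as edges the tuples of the most frequent color $(t_1,\dots,t_D)$. By (7), every edge has $|\delta(e)|^2=R:=\sum_lt_l$.

Group the edges by $\delta(e)$. An edge in a group is determined by any one of its vertices, so each group is a matching. Suppose that all vertices of an edge $e'$ are covered by the group with value $\delta$. Then $\langle u_l',\delta_l\rangle=t_l$ for all $l$, and (7) gives $\langle\delta(e'),\delta\rangle=R$. Both vectors have squared norm $R$, so $\delta(e')=\delta$. Hence each group, and each subset of a group, is induced.

There are at most $n^{D-1}2^{h(D-1)}$ groups, so their average size is at least $n2^{-\mathcal O(h)}$. Let $m$ be the largest multiple of $b$ not exceeding half this average. Cut each group into pieces of size $m$ and delete the remainders. At most half of the edges are deleted. $\square$

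### D.2 Hidden parities

The next lemma uses a product argument in the style of XOR lemmas for query complexity; see [7].

**Lemma D.2.** *Let $\chi:[K]\to\{\pm1\}$ have mean zero, and let $\theta_1,\dots,\theta_b$ be independent and uniform on $[K]$. At each of at most $T$ steps, a learner chooses sets $A_{t,1},\dots,A_{t,b}\subset[K]$ and observes $\varepsilon\sum_i\mathbb 1\{\theta_i\in A_{t,i}\}+\mathcal N(0,1)$. Suppose that always $\sum_t|A_{t,i}|\le N$ for each $i$. Then the laws of the transcript given $\prod_i\chi(\theta_i)=1$ and given $\prod_i\chi(\theta_i)=-1$ are within total variation $(\varepsilon\sqrt{bN/K})^b$.*

*Proof.* We may assume that the learner is deterministic and takes exactly $T$ steps. Give it the separate observations $Y_{t,i}=\varepsilon\mathbb 1\{\theta_i\in A_{t,i}\}+\mathcal N(0,1/b)$, with independent noises. Their sum is the original observation, so this can only increase the distance.

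The likelihood now factorizes over $i$. Given the transcript, the $\theta_i$ are independent, and the posterior of $\theta_i$ depends only on its own history $H_i=(A_{t,i},Y_{t,i})_t$. Let $\mu(H_i)$ be the posterior mean of $\chi(\theta_i)$. The two conditional laws have densities $1\pm\prod_i\mu(H_i)$ with respect to the unconditional law. Their distance is therefore $\mathbb E\prod_i|\mu(H_i)|$.

For a partial history $H$ of one index, let $U(H)$ be the largest expected final value of $|\mu|$ over all continuations within the budget $N$. It is defined by backward induction over finitely many queries. No admissible query increases $U$ in expectation. Given the transcript so far, the next observations for different indices are independent. Hence $\prod_iU(H_i)$ is a supermartingale, and the distance is at most $U(\emptyset)^b$.

Finally, consider any strategy for one index. Let $P_v$ be the law of its history when $\theta=v$, and $P_0$ the law under pure noise. Since $\chi$ has mean zero, (5) gives
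$$\mathbb E|\mu|=\sup_{|\zeta|\le1}\frac1K\sum_v\chi(v)(\mathbb E_v\zeta-\mathbb E_0\zeta)\le\frac2K\sum_v\operatorname{TV}(P_0,P_v)\le\varepsilon\sqrt{bN/K},$$
where $\zeta$ ranges over functions of the history. $\square$

### D.3 The construction

Take the hypergraph of Lemma D.1, and divide each matching into $B=m/b$ *blocks* of $b$ edges. Put $g=2n^{D-1}$ and $K=g^D$. Introduce a selector bit for each matching, and a bit $z_{u,i}$ for each vertex $u$ and each $i\in[g]$. Let $p_u$ be the OR of the bits $z_{u,i}$ with $i$ odd. Consider these conditions:

1. Exactly one matching is selected.
2. For each $u$, at most one $z_{u,i}$ equals $1$.
3. If the selected matching does not cover $u$, then every $z_{u,i}$ equals $0$.
4. In each block of the selected matching, the sum of $p_u$ over the first vertices of its edges is even.

A NAND circuit with $S=\mathcal O(ng+Jn)\le n^D2^{\mathcal O(h)}$ gates checks all four. Introduce one bit for each gate. For a gate with inputs $a,a'$ and output $1-o$, Rosenberg's penalty [19] is
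$$aa'-2ao-2a'o+3o.$$
It lies in $\{0,1,3\}$ and vanishes exactly when the output is correct. Let $P$ be the sum of these penalties, plus $1$ if the final output bit is $0$. Then $0\le P\le3S+1$, and $P$ is a sum of at most $3S+1$ trees of depth two. Call an action *valid* if $P=0$. The *label* of a valid action is its selected matching.

Each edge $e=(u_1,\dots,u_D)$ receives a hidden location $\theta_e\in[g]^D$ and the leaf $\varphi_e=\prod_lz_{u_l,\theta_{e,l}}$. Define
$$f=\frac12-\frac P{2M}+\varepsilon\sum_e\varphi_e,\qquad\varepsilon^2=\frac{JK}{32bT}.$$

**Choice of parameters.** The number of features and the quantity $3S+1+Jm$ are both at most $n^D2^{Ah}$ for some constant $A=A(D)\ge0$. Choose the largest $h$ for which $n^D2^{Ah}\le M$. Then $f$ has at most $M$ trees, $P\le M$, and
$$Jm\le n^D\le M\le n^D2^{\mathcal O(h)},\qquad K\le2^DM^{D-1},\qquad h=\mathcal O(\sqrt{\ln M}).$$
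For large $M$ we have $J\ge16$ and $32b\ge8^D$. Since $T\ge M^{3D+2}$,
$$\varepsilon\le2^{-D}M^{-D-1}\le\frac1{M^2K}.\tag{8}$$
In particular, $\varepsilon\sum_e\varphi_e\le1/(4M)$. So $f\in\mathcal F_{M,D}$, and every invalid action loses at least $1/(4M)\ge\varepsilon B$.

### D.4 The regret

Call a block *even* or *odd* according to the parity of $\sum_e\theta_{e,1}$ over its edges. Under the prior $Q_0$, the locations are uniform conditioned on every block being odd. Under $Q_j$, they are uniform conditioned on the blocks of matching $j$ being even and all others being odd. Blocks are independent under these priors.

The matchings are induced, so a valid action with label $j$ can hit only leaves of matching $j$. By conditions 2 and 4, it misses at least one leaf in each odd block. If all blocks of $j$ are even, some valid action hits all $m$ of its leaves. Consequently, under $Q_j$, every action other than a valid action with label $j$ loses at least $\varepsilon B$.

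Let $I$ be the number of invalid steps. If $\mathbb E_{Q_0}I>T/(JK)$, then by (8) and $JB\le M$, the Bayes regret under $Q_0$ is at least
$$\frac{T}{4MJK}\ge\frac{\varepsilon BT}4.$$

Suppose instead that $\mathbb E_{Q_0}I\le T/(JK)$. Let $N_j$ be $KI$ plus the number of valid steps with label $j$. Then $\mathbb E_{Q_0}\sum_jN_j\le2T$, so some $j$ has $\mathbb E_{Q_0}N_j\le2T/J$. With $N=8T/J\le T/2$, Markov's inequality gives $Q_0(N_j\le N)\ge3/4$.

Stop the learner just before any step that would make $N_j$ exceed $N$. The event $\{N_j\le N\}$ is the event that it is never stopped. Pass from $Q_0$ to $Q_j$ by changing the $B$ blocks of matching $j$ one at a time.

For one such change, condition on all locations outside the block, and subtract the known part of $f$ from the observations. For an edge $e$ of the block, step $t$ queries the set
$$A_{t,e}=\Big\{v\in[g]^D:\prod_lz_{u_l,v_l}(x_t)=1\Big\}.$$
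This set has at most $K$ elements at an invalid step, and at most one at a valid step with label $j$. It is empty at every other valid step, again because the matchings are induced. Thus $\sum_t|A_{t,e}|\le N$.

Lemma D.2 applies with $\chi(v)=(-1)^{v_1}$, which has mean zero because $g$ is even. Since $\varepsilon\sqrt{bN/K}=1/2$, the total variation over all $B$ changes is at most $B2^{-b}\le1/8$.

Hence $Q_j(N_j\le N)\ge1/2$, and the Bayes regret under $Q_j$ is at least $\frac12(T-N)\varepsilon B\ge\varepsilon BT/4$. In both cases,
$$R_T^*(\mathcal F_{M,D})^2\ge\frac{B^2JK}{512\,b}\,T=\frac{m\cdot Jm\cdot K}{512\,b^3}\,T\ge n^{1+D+D(D-1)}\,2^{-\mathcal O(h)}\,T\ge M^{D+1/D}\,2^{-\mathcal O(h)}\,T.$$
Since $h=\mathcal O(\sqrt{\ln M})$, the theorem follows. $\square$

## E Proof of Proposition 5.1

Take $D$ disjoint groups $I_1,\dots,I_D$ of $n=\lfloor d/D\rfloor$ features. Put $K=(nr)^D$ and $\Delta=\frac12\min\{1,\sqrt{K/T}\}$. For $\theta\in\mathcal X$, with $u$ as in Appendix A, define
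$$g_\theta(x)=\prod_{l=1}^D\frac1n\sum_{i\in I_l}\frac{\langle u(\theta_i),u(x_i)\rangle}r,\qquad f_\theta=\frac12+\Delta g_\theta.$$
By (3), each summand equals $1$ or $-1/r$, according to the test $x_i=\theta_i$. Expanding the product writes $f_\theta$ as an average of $n^D$ members of $\mathcal F_{1,D}$, so $f_\theta\in\mathcal H$. Moreover, $|g_\theta|\le1=g_\theta(\theta)$.

For uniform $\theta$ and fixed $x$, the variable $g_\theta(x)$ has mean $0$ and variance $1/K$. Let $P_0$ be the law of the transcript under the constant reward $1/2$. By (5), the average of $\operatorname{TV}(P_0,P_\theta)$ is at most $\frac\Delta2\sqrt{T/K}\le\frac14$. So for every $t$, the average over $\theta$ of $\mathbb E_\theta\,g_\theta(x_t)$ is at most $1/2$. The Bayes regret is at least $\Delta T/2$, as claimed. $\square$
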